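# Interpolation in Linear Spherical Sliced Optimal Transport: No Geodesics and a Harmonic Conservation Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Spherical Sliced Optimal Transport (LSSOT) compares distributions on a sphere by embedding their great-circle projections in an $L^2$ space. It is also used to interpolate between distributions. We ask which pairs can be interpolated at finite speed in this metric. We first prove that on $\mathbb S^{d-1}$, $d\ge3$, neither LSSOT nor the spherical sliced Wasserstein distance of any order $1<p<\infty$ has a nonconstant geodesic. We then show that paths of finite LSSOT length obey a conservation law. Within a connected open subset of a hemisphere, two compactly supported measures are joined by such a path exactly when they have the same harmonic moments. The obstruction disappears in every larger cap. On the closed hemisphere it disappears for $d\ge4$, while on $\mathbb S^2$ exactly the odd moments remain conserved. We derive sharp exponents for rotations, point cloud paths, and empirical measures.

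## 1 Introduction

Registration and shape morphing require a path between two distributions as well as a distance. Optimal transport supplies both, since any two measures on a sphere are joined by a Wasserstein geodesic. Its computational cost has motivated the Spherical Sliced Wasserstein (SSW) distance (Bonet et al., 2023), which averages transport costs over great circles. Liu et al. (2024) combined this slicing with Linear Circular Optimal Transport (LCOT) (Díaz Martín et al., 2024) to define LSSOT, in which each measure is embedded only once.

Sliced distances are already used for interpolation on spheres. Quellmalz et al. (2023) and Luo (2026) interpolate the slices and then fit a spherical density to them. Liu et al. (2024) morph point clouds along an LSSOT gradient flow, which stands in for a constant-speed geodesic. Metricity of SSW is known on $\mathbb S^2$ (Quellmalz et al., 2023), for continuous densities (Liu et al., 2024), and now in general (Kaetsu et al., 2026). We know of no description of the paths that these metrics admit.

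The closest work is Euclidean. Park & Slepčev (2025) and Kitagawa & Takatsu (2023) showed that *some* pairs of measures have no sliced Wasserstein geodesic. Other pairs do have one: translations and dilations are geodesics, and Hopper (2024) constructed further families. Finite length poses no difficulty in a convex body, since the Euclidean sliced distance is dominated by the Wasserstein distance.

In this paper we ask: **when can one spherical distribution be deformed into another at finite LSSOT speed, without leaving a given region?** The answer depends on two ingredients that LSSOT brings together. LCOT shifts each quantile function by a mean angle, and the angle of a great-circle projection is a harmonic function.

**Contributions.** For all $d\ge3$, and without assuming densities:

1. We prove that *no* two distinct measures are joined by an LSSOT or $SSW_p$ geodesic, $1<p<\infty$.
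2. We find a complete set of invariants for paths of finite LSSOT length in a connected open region. Inside a hemisphere they are the harmonic moments.
3. We show that the hemisphere is the exact threshold among caps, and we settle the critical case.

## 2 Background

### 2.1 Linear Circular Optimal Transport

Let $\mathbb T=\mathbb R/\mathbb Z$. Write $\{a\}\in[0,1)$ and $\langle a\rangle\in[-\frac12,\frac12)$ for the representatives of $a$ modulo $1$, and put $|a|_{\mathbb T}=|\langle a\rangle|$. For $\rho\in\mathcal P(\mathbb T)$, define on $\mathbb R$

$$F_\rho(\theta)=\theta-\tfrac12+\int\{\alpha-\theta\}\,d\rho(\alpha),\qquad T_\rho(a)=\inf\{\theta:F_\rho(\theta)>a\}.$$

Thus $F_\rho$ is the usual extended distribution function plus $\mathbb E(\rho)-\frac12$, where $\mathbb E(\rho)$ is the mean on $[0,1)$. The LCOT embedding with uniform reference is $T_\rho-\mathrm{id}$. The map $T_\rho$ is nondecreasing, pushes the uniform measure to $\rho$ modulo $1$, and satisfies

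$$T_\rho(a+1)=T_\rho(a)+1,\qquad |T_\rho(a)-a|\le\tfrac12,\qquad \int_0^1(T_\rho(a)-a)\,da=0.\tag{1}$$

The **LCOT distance** is given by $LCOT_2(\rho,\rho')^2=\int_0^1|T_\rho-T_{\rho'}|_{\mathbb T}^2\,da$.

### 2.2 Spherical Slicing

Throughout, $d\ge3$ and $\mathbb S=\mathbb S^{d-1}$. Let $V$ be the manifold of orthonormal frames $U=(u,v)$ in $\mathbb R^d$, with uniform probability $\sigma$. Define $\theta_U(x)\in[0,1)$ by

$$x\cdot u+i\,x\cdot v=|U^Tx|\,e^{2\pi i\theta_U(x)}.$$

At the poles $U^Tx=0$ we set $\theta_U=0$. This choice is immaterial, since a given measure charges the poles only for a null set of frames. The **slice** of $\nu$ is $\nu^U=(\theta_U)_\#\nu$. Abbreviating $LSSOT_2$ to $\mathsf D$, we have

$$\mathsf D(\mu,\nu)^2=\int_V LCOT_2(\mu^U,\nu^U)^2\,d\sigma,\qquad SSW_p(\mu,\nu)^p=\int_V W_p(\mu^U,\nu^U)^p\,d\sigma.$$

Define the **cut** of $U$, and the **shift** of a finite signed measure $\lambda$, by

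$$H_U=\{x\in\mathbb S:x\cdot v=0,\ x\cdot u\ge0\},\qquad E_\lambda(U)=\int\theta_U\,d\lambda.$$

Every cut is connected and contains an antipodal pair. On $\mathbb S^2$ it is a great semicircle. Off the cut, $\theta_U$ is harmonic for the spherical Laplacian, because its $0$-homogeneous extension is harmonic in Euclidean space.

Let $U_s$ be the frame obtained by multiplying $u+iv$ by $e^{-2\pi is}$. This operation preserves $\sigma$, and $\theta_{U_s}=\{\theta_U-s\}$ off the poles. Hence, for almost every $U$,

$$F_{\mu^U}(s)-F_{\nu^U}(s)=E_{\mu-\nu}(U_s).\tag{2}$$

In Appendix A we check that

$$SSW_2(\mu,\nu)^2\le \mathsf D(\mu,\nu)^2\le\frac12\int_V|E_{\mu-\nu}|\,d\sigma\le\frac{W_1(\mu,\nu)}{2\pi}.\tag{3}$$

The slices determine the measure (Kaetsu et al., 2026, Theorem 4.3; this also follows from Lemma B.1). Together with (3), the bound $SSW_p^p\le SSW_2$, and compactness, this shows that $\mathsf D$ and $SSW_p$ metrize weak convergence on $\mathcal P(\mathbb S)$.

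## 3 Method

We begin with geodesics and then turn to general paths. Complete proofs are in the appendices.

**Definition 3.1.** A *path* is a continuous map $t\mapsto\nu_t$ from $[0,1]$ to $\mathcal P(\mathbb S)$. Its *length* is the supremum of $\sum_j\mathsf D(\nu_{t_j},\nu_{t_{j+1}})$ over partitions. It is a *geodesic* if $\mathsf D(\nu_s,\nu_t)=|s-t|\,\mathsf D(\nu_0,\nu_1)$ for all $s,t$. Both notions are defined likewise for $SSW_p$.

Two measures are **joinable in** $A\subset\mathbb S$ if they are the endpoints of a path of finite $\mathsf D$-length whose supports all lie in one compact subset of $A$.

### 3.1 Geodesics

**Theorem 3.2 (Absence of geodesics).** *Every geodesic of $\mathsf D$, and every geodesic of $SSW_p$ with $1<p<\infty$, is constant. For each of these metrics and every $\mu\ne\nu$, the infimum of the lengths of paths from $\mu$ to $\nu$ strictly exceeds their distance.*

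Along a geodesic, the mass in almost every slice moves with constant velocity. This reduction is the one used in the Euclidean papers cited above. The new step uses a redundancy of spherical slicing: the first two Fourier coefficients of the slices linearly determine all the others. The first two have temporal frequencies in $[-1,1]$, so the same holds for every coefficient. This forces the mass moving at any nonzero velocity to be spread around the whole circle, which contradicts monotonicity (Appendix B).

### 3.2 Paths of Finite Length

For compact $K\subset\mathbb S$, let $O_K=\{U\in V:H_U\cap K=\emptyset\}$. This set is open.

**Theorem 3.3 (Conservation law).** *Let $(\nu_t)$ be a path in $\mathcal P(K)$. Assume that either*

*(a) it has finite length, or*

*(b) it is $\gamma$-Hölder for $\mathsf D$ with $\gamma>\frac12$, and no $\nu_t$ is a Dirac mass.*

*Then $E_{\nu_t}(U)$ is independent of $t$ for every $U\in O_K$.*

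*Conversely, if $K$ is connected and $\mu,\nu\in\mathcal P(K)$ satisfy $E_\mu=E_\nu$ on $O_K$, then $\mu$ and $\nu$ are joinable in every neighborhood of $K$.*

A cut that misses the support produces a jump in the embedding, and the shift gives the location of that jump. Moving a jump by $\delta$ costs order $\sqrt\delta$ in $L^2$, so it cannot be done at finite speed. Square-root behavior of optimal maps is a known phenomenon (Gigli, 2011). The **novelty** is that the resulting constraints are the only obstruction, and that they can be identified explicitly.

Fix $e\in\mathbb S$ and let $\mathbb S_+=\{x:x\cdot e>0\}$.

**Theorem 3.4 (Harmonic moments).** *Let $\Omega\subset\mathbb S_+$ be open and connected, and let $\mu,\nu$ be probability measures with compact support in $\Omega$. The following are equivalent.*

*(i) $\mu$ and $\nu$ are joinable in $\Omega$.*

*(ii) $\int h\,d\mu=\int h\,d\nu$ for every harmonic function $h$ on $\mathbb S_+$.*

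*(iii) The function $y\mapsto\int\log(x\cdot e+i\,x\cdot y)\,d(\mu-\nu)(x)$ is constant on the equator $\mathbb S\cap e^\perp$.*

*If these conditions fail, then no path from $\mu$ to $\nu$ that stays in a compact subset of $\mathbb S_+$ and avoids Dirac masses is $\gamma$-Hölder with $\gamma>\frac12$.*

The exponent is sharp, since $(1-t)\mu+t\nu$ is always $\frac12$-Hölder by (3).

**Remark 3.5.** On $\mathbb S^2$ with $e=(0,0,1)$, the coordinate $z=(x_1+ix_2)/(1+x_3)$ maps $\mathbb S_+$ conformally onto the unit disc. Condition (ii) then reads $\int z^k\,d\mu=\int z^k\,d\nu$ for all $k\ge1$. Moments of this form are the classical conserved quantities of Hele-Shaw flow (Richardson, 1972).

### 3.3 The Hemisphere Threshold

Theorem 3.4 covers open caps of radius at most $\pi/2$. Let $K_r$ be the closed cap of radius $r$ about $e$.

**Theorem 3.6 (Threshold).**

*(a) If $r>\pi/2$, or if $r=\pi/2$ and $d\ge4$, then any two measures in $\mathcal P(K_r)$ are joinable in $K_r$.*

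*(b) If $d=3$, then $\mu,\nu\in\mathcal P(K_{\pi/2})$ are joinable in $K_{\pi/2}$ if and only if $\int z^k\,d\mu=\int z^k\,d\nu$ for all odd $k\ge1$.*

In particular, a path of finite length always exists on the whole sphere. Suppose, however, that two measures in a tiny cap about $e$ have different harmonic moments. Then every such path between them sends mass out of every cap $K_r$ with $r<\pi/2$, however close the two measures are.

## 4 Applications

The first two results concern settings that Liu et al. (2024) examine numerically. All three are proved in Appendix F.

### 4.1 Rotation and Scaling

Call a measure *zonal* if it is invariant under the rotations fixing $e$. Let $R_t$ be the rotation by angle $t$ in a fixed plane containing $e$.

**Corollary 4.1.** *Let $r<\pi/2$. Any two zonal measures in $\mathcal P(K_r)$ are joinable in every larger cap. If $\nu\in\mathcal P(K_r)$ is zonal and is not a Dirac mass, then $\mathsf D(\nu,(R_t)_\#\nu)\asymp|t|^{1/2}$ as $t\to0$.*

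So even a smooth bump traces a path of infinite length when its center is moved.

### 4.2 Point Cloud Interpolation

**Corollary 4.2.** *Let $(\nu_t)$ be a path on the whole sphere in which every measure has at most $N$ atoms and no other mass. The weights may vary. If the path has finite length, it is constant. The same holds if it is $\gamma$-Hölder with $\gamma>\frac12$ and some $\nu_t$ is not a Dirac mass.*

Moving the points at bounded speed gives a $\frac12$-Hölder path by (3), so this exponent is sharp too.

### 4.3 Sampling

Let $\hat\nu_n$ be the empirical measure of $n$ independent samples from $\nu$.

**Corollary 4.3.** *If $\nu$ is not a Dirac mass and its support misses some cut, then $\mathbb E\,\mathsf D(\hat\nu_n,\nu)^2\asymp n^{-1/2}$. If $\nu$ has a density bounded away from zero on a cap of radius greater than $\pi/2$, then $\mathbb E\,\mathsf D(\hat\nu_n,\nu)^2=O(n^{-1})$.*

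On the line, the slower rate is familiar for disconnected supports (Bobkov & Ledoux, 2019). Here it occurs for every non-Dirac measure with compact support in an open hemisphere.

## 5 Limitations and Future Work

Our results concern the exact distance, with all slices and a continuous uniform reference. We do not quantify the effect of discretizing either. The converse in Theorem 3.3 uses an arbitrarily small enlargement of $K$, and Theorem 3.6(b) shows that this cannot be omitted in general. Theorem 3.2 leaves open whether the triangle inequality can be an equality for three distinct measures.

## 6 Conclusion

LSSOT and $SSW_p$, $1<p<\infty$, have no nonconstant geodesics. LSSOT interpolation at finite speed is always possible on the whole sphere, but inside an open hemisphere it is possible exactly when the harmonic moments agree. The same mechanism determines the Hölder regularity of point cloud paths and the sampling rate of localized distributions.

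## Appendix A. Estimates on the Circle

The second bound below is a circular version of the comparison between $W_2$ and a weighted $\dot H^{-1}$ norm (Peyre, 2018). We use the convention $0/0=0$.

**Lemma A.1.** *Let $G=F_\rho-F_{\rho'}$. Then $LCOT_2(\rho,\rho')^2\le\frac12\int_0^1|G|$. If $\rho,\rho'\ge f\,d\theta$ with $f\ge0$, then also $LCOT_2(\rho,\rho')^2\le\int_0^1G^2/f$.*

*Proof.* Let $I_a$ be the open interval between $T_\rho(a)$ and $T_{\rho'}(a)$. The set $\{(a,\theta):\theta\in I_a\}$ is invariant under translation by $(1,1)$, and its section at almost every $\theta$ has length $|G(\theta)|$. Thus, for every nonnegative periodic Borel function $\Phi$,

$$\int_0^1\int_{I_a}\Phi\,d\theta\,da=\int_0^1\Phi\,|G|\,d\theta.\tag{4}$$

Taking $\Phi=1$ and using $|\cdot|_{\mathbb T}^2\le\frac12|\cdot|$ gives the first bound.

For the second, suppose $T_\rho(a)<\theta<T_{\rho'}(a)$; the other order is symmetric. Then $F_{\rho'}(\theta)\le a<F_\rho(\theta)$, and

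$$\int_{T_\rho(a)}^\theta f\le F_\rho(\theta)-a,\qquad \int_\theta^{T_{\rho'}(a)}f\le a-F_{\rho'}(\theta).$$

So $G\ne0$ and $|G|\ge\int_{I_a}f$ throughout $I_a$. Cauchy–Schwarz gives $|I_a|^2\le\int_{I_a}|G|/f$. Now apply (4). ∎

*Proof of (3).* The first inequality holds because $(T_\rho,T_{\rho'})$ defines a coupling. The second follows from Lemma A.1 and (2).

For the third, the probability that $u^\perp$ separates $x$ from $x'$ is $\operatorname{dist}(x,x')/\pi$. Averaging first over the frames $U_s$ shows that it also equals $2\int|\theta_U(x)-\theta_U(x')|_{\mathbb T}\,d\sigma$. Since

$$\int_0^1|\{\alpha-s\}-\{\alpha'-s\}|\,ds\le2|\alpha-\alpha'|_{\mathbb T},\tag{5}$$

we obtain $\int|\theta_U(x)-\theta_U(x')|\,d\sigma\le\operatorname{dist}(x,x')/\pi$. Integrate this against an optimal coupling. ∎

**Lemma A.2.** *If $\rho_0$ is not a Dirac mass, there are $g\in(0,\frac12)$ and a weak neighborhood of $\rho_0$ in which all pairs satisfy $\sup|T_\rho-T_{\rho'}|\le1-g$.*

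*Proof.* Otherwise there are $\rho_n,\rho_n'\to\rho_0$ and $a_n\in[0,1]$ with $T_{\rho_n'}(a_n)-T_{\rho_n}(a_n)\ge1-1/n$. By (1) we may assume that $a_n\to a$ and $T_{\rho_n}(a_n)\to b$.

For $\theta\in(b,b+1)$ we eventually have $F_{\rho_n'}(\theta)\le a_n<F_{\rho_n}(\theta)$. If $\theta$ is not an atom of $\rho_0$, both outer terms tend to $F_{\rho_0}(\theta)$. Hence $F_{\rho_0}=a$ on $(b,b+1)$, so $\rho_0=\delta_b$, a contradiction. ∎

**Lemma A.3 (Zero mean velocity).** *Suppose that $\rho$ is not a Dirac mass, $\tau_n\to0$, and $\langle T_{\rho_n}-T_\rho\rangle/\tau_n\to w$ in $L^2(0,1)$. Then $\int_0^1w=0$.*

*Proof.* Put $\Delta_n=T_{\rho_n}-T_\rho$. The hypothesis gives $\rho_n\to\rho$, so eventually $|\Delta_n|\le1-g$. Wherever $\Delta_n\ne\langle\Delta_n\rangle$, the two differ by $1$ and $|\langle\Delta_n\rangle|\ge g$. By Chebyshev's inequality this set has measure $O(\tau_n^2)$. By (1),

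$$0=\int_0^1\Delta_n=\int_0^1\langle\Delta_n\rangle+O(\tau_n^2).$$

Divide by $\tau_n$ and pass to the limit. ∎

## Appendix B. Absence of Geodesics

For $k\ge1$ and bounded Borel $\psi:V\to\mathbb C$, let

$$B_k\psi(x)=\int_V\psi(U)\,e^{2\pi ik\theta_U(x)}\,d\sigma(U).$$

This function has mean zero on $\mathbb S$, and it is continuous by dominated convergence. For $d=3$, the next lemma is close to the singular value decomposition of Quellmalz et al. (2023).

**Lemma B.1.** *The range of $B_1$ contains all spherical harmonics of odd degree, and the range of $B_2$ contains all those of positive even degree. Consequently, for every $k\ge1$ and every polynomial $\psi$ on $V$, there are bounded $\psi_1,\psi_2$ with $B_k\psi=B_1\psi_1+B_2\psi_2$.*

*Proof.* The operator $B_kB_k^*$ commutes with $O(d)$. By Schur's lemma it acts as a scalar on the spherical harmonics of each degree. For such a harmonic $Y$, the function $B_k^*Y(U)=\int Ye^{-2\pi ik\theta_U}dx$ is continuous. The scalar is therefore nonzero as soon as $B_k^*Y(U)\ne0$ for one $Y$ and one $U$.

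Take $U=(e_1,e_2)$, $s=x_1^2+x_2^2$ and $\beta=(d-4)/2$. The function

$$Y=(x_1+ix_2)^kP_j^{(k,\beta)}(1-2s),$$

with $P_j^{(k,\beta)}$ a Jacobi polynomial, is a standard spherical harmonic of degree $k+2j$. The variable $s$ has density proportional to $(1-s)^\beta$. By Rodrigues' formula, $B_k^*Y(U)$ is a positive multiple of

$$\int_0^1s^{-k/2}\frac{d^j}{ds^j}\big[s^{k+j}(1-s)^{\beta+j}\big]\,ds=\prod_{l=0}^{j-1}\Big(\frac k2+l\Big)\int_0^1s^{k/2}(1-s)^{\beta+j}\,ds>0.$$

The boundary terms in these integrations by parts vanish because $k\ge1$ and $\beta>-1$. Taking $k=1,2$ proves the first assertion.

Polynomials of bounded degree on $V$ form a finite-dimensional $O(d)$-invariant space. Its image under $B_k$ is finite-dimensional and invariant, and consists of functions of mean zero. Each of them is thus a finite sum of spherical harmonics of positive degree. ∎

**Lemma B.2.** *Let $(\nu_t)$ be a path. Suppose that for almost every $U$ there is a probability measure $\pi^U$ on $\mathbb T\times[-\frac12,\frac12]$, with coordinates $(\theta,w)$, such that $\nu_t^U=(\theta+tw)_\#\pi^U$ for all rational $t\in[0,1]$.*

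*Then for almost every $U$ the following holds. For every Borel set $A$ bounded away from $0$, the $\theta$-marginal of $\pi^U|_{\mathbb T\times A}$ has a trigonometric polynomial as its density.*

*Proof.* Put $c_k(U,t)=\int e^{2\pi ik(\theta+tw)}d\pi^U$. This is entire in $t$, with $|c_k|\le e^{\pi k|\operatorname{Im}t|}$. It is jointly measurable, because its Taylor coefficients at $0$ are limits of finite differences at rational times in $[0,1]$.

For $\psi,\psi_1,\psi_2$ as in Lemma B.1, integration against $\nu_t$ gives

$$\int\psi\,c_k(\cdot,t)\,d\sigma=\int\psi_1c_1(\cdot,t)\,d\sigma+\int\psi_2c_2(\cdot,t)\,d\sigma.\tag{6}$$

This holds for rational $t\in[0,1]$, and hence for all real $t$ by analyticity.

Let $\chi\in C_c^\infty(\mathbb R\setminus[-1,1])$, and write $\chi(\xi)=\int\hat\chi(t)e^{2\pi it\xi}dt$. Integrate (6) against $\hat\chi(t)\,dt$. The right side vanishes, since $\chi(w)=\chi(2w)=0$. Polynomials are dense in $C(V)$, so

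$$\int e^{2\pi ik\theta}\chi(kw)\,d\pi^U=0\qquad\text{for almost every }U.$$

Use all $k\ge1$ and a countable family of $\chi$ dense in $C_0(\mathbb R\setminus[-1,1])$. Outside one null set of frames, we obtain $\int_{\mathbb T\times A}e^{2\pi ik\theta}d\pi^U=0$ whenever $k>1/\operatorname{dist}(A,0)$. The marginal therefore has only finitely many nonzero Fourier coefficients. ∎

*Proof of Theorem 3.2.* **The case of LSSOT.** Let $(\nu_t)$ be a geodesic and write $T_t(U,a)=T_{\nu_t^U}(a)$. For rational $s<t$,

$$|T_0-T_1|_{\mathbb T}\le|T_0-T_s|_{\mathbb T}+|T_s-T_t|_{\mathbb T}+|T_t-T_1|_{\mathbb T}.$$

The $L^2(V\times[0,1])$ norm of the left side equals the sum of the three norms on the right. The equality case of Minkowski's inequality gives $|T_s-T_t|_{\mathbb T}=(t-s)|T_0-T_1|_{\mathbb T}$ almost everywhere. Hence, for almost every $(U,a)$ and all rational $t$,

$$T_t=T_0+tw\pmod1,\qquad w=2\langle T_{1/2}-T_0\rangle\in[-\tfrac12,\tfrac12].$$

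Lemma B.2 applies, with $\pi^U$ the law of $(T_0,w)$ under $da$.

If the geodesic is nonconstant, fix a frame $U$ for which these conclusions hold and $w(U,\cdot)\ne0$ in $L^2$. Then $\nu_0^U$ has a nonzero absolutely continuous part, so Lemma A.3 gives $\int w\,da=0$. For some $\varepsilon>0$, both sets $A_\pm=\{a\in[0,1):\pm w\ge\varepsilon\}$ therefore have positive measure. The measures $(T_0)_\#(1_{A_\pm}da)$ have nonzero trigonometric polynomial densities, so both are equivalent to Lebesgue measure.

By monotonicity, $T_0$ modulo $1$ is injective on $[0,1)$ outside the preimage of the countably many atoms of $\nu_0^U$. This preimage meets $A_\pm$ in null sets, because the two image measures are atomless. Since $A_+$ and $A_-$ are disjoint, the image measures are mutually singular. This is a contradiction.

**The case of $SSW_p$.** The same equality argument in $L^p(V)$ shows that, for almost every $U$, the slices at rational times lie on a constant-speed $W_p$ geodesic. For $p>1$, such a geodesic is the law of a random minimizing arc whose endpoints are optimally coupled (Villani, 2009, Corollary 7.22). Thus Lemma B.2 applies, and $(\theta,\theta+w)_\#\pi^U$ is optimal.

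If the path is nonconstant, choose a frame satisfying that lemma whose $w$-marginal has a point $s\ne0$ in its support. Applying the lemma to shrinking neighborhoods of $s$ gives $\mathbb T\times\{s\}\subset\operatorname{supp}\pi^U$. The support of the optimal coupling thus contains all the pairs $(j/m,\,j/m+s)$, $j\in\mathbb Z/m\mathbb Z$. For $m>1/|s|$, a cyclic reassignment reduces every distance from $|s|$ to $|s|-1/m$. This is impossible, because the support of an optimal coupling for a continuous cost is cyclically monotone (Villani, 2009, Theorem 5.10).

**Strict inequality.** In a compact metric space, a finite infimum of lengths is attained, by the Arzelà–Ascoli theorem. If it equalled the distance, a minimizer could be reparametrized as a nonconstant geodesic. ∎

## Appendix C. The Conservation Law

### C.1 Necessity

For real $\psi\in C(V)$, put

$$\|\psi\|_\nu^2=\int_{\mathbb S}\int_V\psi\big(U_{\theta_U(x)}\big)^2\,d\sigma(U)\,d\nu(x).$$

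The next estimate plays the role of the slice-wise continuity equation of Park & Slepčev (2025). On a circle, that equation determines the flux only up to a constant. Lemma A.3 fixes the constant.

**Proposition C.1.** *Every path of length $L<\infty$ satisfies*

$$\Big|\int_V\psi\,E_{\nu_1-\nu_0}\,d\sigma\Big|\le L\sup_t\|\psi\|_{\nu_t}.$$

*Proof.* **Step 1: velocities exist.** Reparametrize the path to be $L$-Lipschitz, and let $T_t(U,a)=T_{\nu_t^U}(a)$. The curve $e^{2\pi iT_t}$ is Lipschitz in the Hilbert space $L^2(V\times[0,1])$, so it is differentiable at almost every $t$. The function $s/(e^{2\pi is}-1)$ extends continuously to $[-\frac12,\frac12]$. At each time of differentiability it follows that

$$\langle T_{t+\tau}-T_t\rangle/\tau\to w_t\ \text{ in }L^2,\qquad \|w_t\|_2\le L.$$

**Step 2: for almost every $t$, $\int_0^1w_t(U,a)\,da=0$ for almost every $U$.** Suppose first that $\nu_t$ is not a Dirac mass. Two distinct points of its support have different angles for almost every $U$, so almost every slice is non-Dirac. Choose $\tau_n\to0$ along which the convergence in Step 1 holds in $L^2(0,1)$ for almost every $U$, and apply Lemma A.3.

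Suppose next that $\nu_t=\delta_x$. After discarding countably many times, we may assume that $\nu_{t+\tau_n}=\delta_{x_n}$ for some nonzero $\tau_n\to0$. Then $x_n\to x$. We claim that $|x_n-x|=o(|\tau_n|)$.

If not, pass to a subsequence on which $|x_n-x|\ge c|\tau_n|$ and $(x_n-x)/|x_n-x|$ tends to a unit tangent vector $\xi$. Fatou's lemma gives $\int|\nabla\theta_U(x)\cdot\xi|^2d\sigma<\infty$. By symmetry this integral is independent of $\xi$. Summing over a tangent basis, we get

$$\infty>\int|\nabla\theta_U(x)|^2\,d\sigma=\frac1{4\pi^2}\int\frac{d\sigma}{|U^Tx|^2}.$$

But $|U^Tx|^2$ has the $\mathrm{Beta}(1,\frac{d-2}2)$ law, so the last integral diverges. This proves the claim. The difference quotients along $\tau_n$ then tend to zero almost everywhere, so $w_t=0$.

**Step 3: differentiation.** Let $\Psi(U,\theta)=\int_0^1\psi(U_s)\{\theta-s\}\,ds$. It is periodic and $C^1$ in $\theta$, with

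$$\partial_\theta\Psi(U,\theta)=\int_0^1\psi(U_s)\,ds-\psi(U_\theta).$$

By invariance of $\sigma$,

$$\int\psi E_{\nu_t}\,d\sigma=\iint\Psi(U,T_t(U,a))\,da\,d\sigma.$$

This is Lipschitz in $t$. By Steps 1 and 2, its derivative is $-\iint\psi(U_{T_t(U,a)})\,w_t\,da\,d\sigma$ for almost every $t$. Cauchy–Schwarz bounds the absolute value by $L\|\psi\|_{\nu_t}$. ∎

**Lemma C.2.** *Let $\nu_0\in\mathcal P(K)$ be non-Dirac, and let $O\subset O_K$ be open and nonempty. There are a nonempty open set $W\subset O$, a neighborhood $\mathcal N$ of $\nu_0$ in $\mathcal P(K)$, and $g>0$ such that*

$$\mathsf D(\mu,\nu)^2\ge g^2\int_W|E_{\mu-\nu}|\,d\sigma\qquad(\mu,\nu\in\mathcal N).$$

*Proof.* Choose a frame in $O$ at which the slice of $\nu_0$ is non-Dirac. The map $(U,\nu)\mapsto\nu^U$ is continuous on $O_K\times\mathcal P(K)$. By Lemma A.2 we can therefore choose $W,\mathcal N,g$ so that, for $U\in W$ and $\mu,\nu\in\mathcal N$,

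$$\theta_U(K)\subset[g,1-g],\qquad \sup|T_{\mu^U}-T_{\nu^U}|\le1-g.$$

On $(-g,g)$, the functions $F_{\mu^U}$ and $F_{\nu^U}$ are constants that differ by $E_{\mu-\nu}(U)$. For $a$ strictly between these constants, $|T_{\mu^U}(a)-T_{\nu^U}(a)|$ lies in $[g,1-g]$, so the circular distance is at least $g$. These $a$ form an interval of length $|E_{\mu-\nu}(U)|\le1$. Integrate in $a$ and $U$. ∎

*Proof of Theorem 3.3, necessity.* In case (a), take $\psi\in C_c(O_K)$. The cut of $U_{\theta_U(x)}$ contains $x$, so $\|\psi\|_\nu=0$ for every $\nu\in\mathcal P(K)$. Apply Proposition C.1 to each subpath, and use the continuity of $E_{\nu_t}$ on $O_K$.

In case (b), fix $t_0$ and a component $O$ of $O_K$. Lemma C.2 gives $\int_W|E_{\nu_s}-E_{\nu_t}|\,d\sigma\le C|s-t|^{2\gamma}$ for $s,t$ near $t_0$. Since $2\gamma>1$, subdividing $[s,t]$ shows that $E_{\nu_s}=E_{\nu_t}$ on $W$. Both functions are real-analytic on $O$, so they agree on all of $O$. Thus $t\mapsto E_{\nu_t}|_O$ is locally constant, and hence constant. ∎

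### C.2 Sufficiency

Call a Borel function $f\ge0$ on $V$ a **minorant** of a measure $\eta$ if $\eta^U\ge f(U_s)\,ds$ for almost every $U$.

**Lemma C.3.** *If $f$ is a minorant of $\eta\in\mathcal P(\mathbb S)$, then the segment $\nu_t=(1-t)\mu+t\eta$ has length at most $2\big(\int E_{\mu-\eta}^2/f\,d\sigma\big)^{1/2}$.*

*Proof.* Let $I$ denote the integral. For $0<s<t$, both $\nu_s$ and $\nu_t$ have minorant $sf$. Lemma A.1 and (2) give $\mathsf D(\nu_s,\nu_t)\le(t-s)\sqrt{I/s}$. The segment is continuous at $0$, so its length is at most $\int_0^1\sqrt{I/s}\,ds$. ∎

If $\eta$ has density $b$ with respect to surface measure, polar coordinates in the plane of $U$ show that $\eta^U=f(U_s)\,ds$, where

$$f(U)=2\pi\int_{H_U}b(x)\,(x\cdot u)\,d\mathcal H^{d-2}(x).\tag{7}$$

For $0<r\le1$ and $y\in H_U$, this gives

$$b\ge b_0\text{ on }B(y,r)\quad\Longrightarrow\quad f(U)\ge c_d\,b_0\,r^{d-1}.\tag{8}$$

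To see this, move $y$ a distance $r/2$ toward $u$, stopping if $u$ is reached. The ball of radius $r/4$ in $\mathbb S\cap v^\perp$ about the new point lies in $H_U\cap B(y,r)$, and $x\cdot u\ge\sin(r/4)$ on it.

Fix $\varepsilon\in(0,1]$. Let $\kappa_x$ be the probability measure with density proportional to $(\varepsilon-\operatorname{dist}(x,\cdot))_+^d$. For a measure $\alpha$, write $\alpha\kappa=\int\kappa_x\,d\alpha(x)$.

**Lemma C.4.** *Let $\alpha\ge0$ have mass at most $1$, and let $f$ be the function (7) for $\alpha\kappa$. Then $E_{\alpha-\alpha\kappa}^2\le Cf$ on $V$, with $C=C(d,\varepsilon)$.*

*Proof.* By Cauchy–Schwarz and linearity it suffices to take $\alpha=\delta_x$. Put $r=\operatorname{dist}(x,H_U)$. By harmonicity, $\theta_U$ has mean $\theta_U(x)$ on every geodesic sphere about $x$ of radius less than $r$. Hence

$$|E_{\delta_x-\kappa_x}(U)|\le\kappa_x\{\operatorname{dist}(x,\cdot)\ge r\}\le C(\varepsilon-r)_+^{d+1}.$$

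If $r<\varepsilon$, apply (8) with radius $(\varepsilon-r)/2$ at a point of $H_U$ nearest to $x$. This gives $f(U)\ge c(\varepsilon-r)^{2d-1}$, and the claim follows. ∎

*Proof of Theorem 3.3, converse.* Let $A$ be the open $\varepsilon$-neighborhood of $K$, which is connected. Define

$$\eta_0=\mu,\qquad \eta_j=\eta_{j-1}|_{A^c}+(\eta_{j-1}|_A)\kappa.$$

These probability measures are supported within distance $2\varepsilon$ of $K$. Let $b_j$ be the continuous density of $(\eta_{j-1}|_A)\kappa$, and let $f_j$ be the associated function (7).

The open set $A_j=A\cap\{b_j>0\}$ is nonempty, and $A_{j+1}$ contains every point of $A$ at distance less than $\varepsilon$ from $A_j$. The increasing union of these sets is therefore open and closed in $A$, so it equals $A$. By compactness, some $b_J$ is bounded away from zero on the closed $\varepsilon/2$-neighborhood of $K$. By (8), $f_J\ge c>0$ off $O_K$. Since $E_{\mu-\nu}$ vanishes on $O_K$ and is bounded by $1$, we get $E_{\mu-\nu}^2\le f_J/c$ everywhere.

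The measure $\eta=J^{-1}\sum_{j=1}^J\eta_j$ has minorant $f=J^{-1}\sum_{j=1}^Jf_j$. Lemma C.4 gives $E_{\eta_{j-1}-\eta_j}^2\le Cf_j$. Summing finitely many differences, we find that $E_{\mu-\eta}^2$ and $E_{\nu-\eta}^2$ are both bounded by a multiple of $f$. By Lemma C.3, the segments from $\mu$ and from $\nu$ to $\eta$ have finite length. Since $\varepsilon$ can be arbitrarily small, the proof is complete. ∎

## Appendix D. Harmonic Moments

We first record what the conservation law says when a frame is tilted.

**Lemma D.1.** *Let $\lambda$ be a signed measure on $K$ with $E_\lambda=0$ on $O_K$. For $(u,v)\in O_K$ and every unit vector $\mathbf n\perp u,v$,*

$$\int\frac{x\cdot\mathbf n}{x\cdot u+i\,x\cdot v}\,d\lambda(x)=0.\tag{9}$$

*Proof.* Replace $u$ by $u\cos\tau+\mathbf n\sin\tau$ and differentiate $2\pi E_\lambda$ at $\tau=0$. The result is the imaginary part of the integral. Tilting $v$ instead gives its real part. ∎

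The next proof builds harmonic functions from null vectors, an idea that goes back to Whittaker (1903).

*Proof of Theorem 3.4.* Put $\lambda=\mu-\nu$.

**(i) ⇒ (iii).** Let $K\subset\mathbb S_+$ be a compact set containing the supports of the path. For $y$ on the equator, the frame $(-e,-y)$ belongs to $O_K$. By Theorem 3.3 and (9), the function in (iii) has zero derivative in every direction $\mathbf n\perp e,y$. The equator is connected, so the function is constant. The same argument with Theorem 3.3(b) proves the last assertion of the theorem.

**(iii) ⇒ (ii).** Each difference $\log(x\cdot e+ix\cdot y)-\log(x\cdot e+ix\cdot y')$ is harmonic and $0$-homogeneous on the half-space $x\cdot e>0$. It is therefore harmonic on $\mathbb S_+$. Let $Y$ be a spherical harmonic of degree $m\ge1$ on the equator. Since $Y$ has mean zero,

$$h_Y(x)=\int\log(x\cdot e+ix\cdot y)\,Y(y)\,dy$$

is harmonic on $\mathbb S_+$, and (iii) gives $\int h_Y\,d\lambda=0$.

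Write $x=e\cos r+y'\sin r$. The Funk–Hecke formula gives $h_Y(x)=g_m(r)Y(y')$. For small $r$, expand $\log(1+i\tan r\;y\cdot y')$ in powers of $\tan r$. The kernel $(y\cdot y')^m$ has a nonzero multiplier in degree $m$, so $g_m\not\equiv0$.

Now let $h$ be harmonic on $\mathbb S_+$, and expand it in spherical harmonics of $y'$. Since $h$ is smooth, the expansion converges uniformly on compact sets. Each coefficient of degree $m$ is bounded at $r=0$ and solves

$$g''+(d-2)\cot r\;g'-\frac{m(m+d-3)}{\sin^2r}\,g=0.$$

The indicial roots are $m$ and $-(m+d-3)$, so the solutions bounded at $0$ form a line. This line is spanned by $g_m$ for $m\ge1$ and by $1$ for $m=0$. Every term of the expansion therefore integrates to zero against $\lambda$.

**(ii) ⇒ (i).** Choose a connected compact set $K\subset\Omega$ containing both supports. Let $\mathcal G$ be the symmetric Green function of the sphere, with $\Delta\mathcal G(\cdot,y)=\delta_y-\text{const}$. Put $P(y)=\int\mathcal G(x,y)\,d\lambda(x)$. Then $\Delta P=\lambda$, so $P$ is real-analytic off $K$.

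For $y,y'\notin\mathbb S_+$, the function $\mathcal G(\cdot,y)-\mathcal G(\cdot,y')$ is harmonic on $\mathbb S_+$. By (ii), $P$ equals a constant $c$ on $\mathbb S\setminus\mathbb S_+$. By analyticity, $P=c$ on the component of $\mathbb S\setminus K$ containing that set.

If $U\in O_K$, then $H_U$ lies in this component, because it is connected and contains an antipodal pair. So $P-c$ has compact support in $\mathbb S\setminus H_U$, where $\theta_U$ is harmonic. Consequently

$$E_\lambda(U)=\int(P-c)\,\Delta\theta_U=0.$$

The converse in Theorem 3.3 now gives (i). ∎

## Appendix E. The Hemisphere Threshold

Let $\omega$ be the uniform probability measure on the equator, and put $q(U)=(1-|U^Te|^2)^{1/2}$. The slice $\omega^U$ is the law of the angle of $U^TZ$, where $Z$ is a standard Gaussian vector in $e^\perp$. The covariance of $U^TZ$ has eigenvalues $1$ and $q^2$. When $q>0$, the angle $\alpha$ from the long axis has density $q/(q^2\cos^2\alpha+\sin^2\alpha)\ge q$ with respect to the uniform probability. Hence **$q$ is a minorant of $\omega$**.

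*Proof of Theorem 3.6(a).* Every cut meets $K_{\pi/2}$. For $r>\pi/2$, (8) therefore gives the uniform measure on $K_r$ a positive constant minorant. Lemma C.3 joins every measure in $\mathcal P(K_r)$ to it.

The variable $q^2$ has the $\mathrm{Beta}(\frac{d-2}2,1)$ law, so $\int q^{-1}d\sigma<\infty$ when $d\ge4$. In that case Lemma C.3 joins every measure in $\mathcal P(K_{\pi/2})$ to $\omega$. ∎

From now on, $d=3$, $K=K_{\pi/2}$, and $\mathbf n=u\times v$. Let $V^0$ be the torus of frames with $\mathbf n\cdot e=0$, with uniform probability $\sigma^0$. For $U^0\in V^0$ and $|\varphi|<\pi/2$, let $R$ be the rotation by angle $\varphi$ that turns $\mathbf n^0$ toward $e$, and put $U^\varphi=RU^0$. These coordinates cover all frames with $\mathbf n\ne\pm e$, and

$$d\sigma=\tfrac12\cos\varphi\,d\varphi\,d\sigma^0,\qquad q=|\sin\varphi|,\qquad u\cdot e=(u^0\cdot e)\cos\varphi.$$

Let $V^0_-=\{U^0\in V^0:u^0\cdot e<0\}$.

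**Lemma E.1.** *Let $\lambda$ be a difference of two measures in $\mathcal P(K)$.*

*(a) $\int|E_\lambda(U^\varphi)-E_\lambda(U^0)|\,d\sigma^0\le C|\varphi|^{1/2}$.*

*(b) $E_\lambda=0$ almost everywhere on $V^0_-$ if and only if $\int z^k\,d\lambda=0$ for all odd $k\ge1$.*

*Proof.* (a) It suffices to prove the bound for $\delta_x$, uniformly in $x$. We have $\theta_{U^\varphi}(x)=\theta_{U^0}(R^{-1}x)$ and $|R^{-1}x-x|\le|\varphi|$. The circular distance between the two angles is thus at most

$$C\min\{1,|\varphi|/|x\times\mathbf n^0|\}\le C\,|\varphi|^{1/2}\,|x\times\mathbf n^0|^{-1/2}.$$

Average over the frames with fixed $\mathbf n^0$ using (5), and then over $\mathbf n^0$. The last average is uniformly bounded, because $|x\times\mathbf n^0|\ge|\sin\alpha|$, where $\alpha$ is the difference in longitude.

(b) Let $\beta_\lambda$ be the balayage of $\lambda$ onto the equator: interior mass is spread by the Poisson kernel in the coordinate $z$, and boundary mass stays fixed. Then $\int z^kd\beta_\lambda=\int z^kd\lambda$ for $k\ge0$.

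For $U^0\in V^0_-$, the cut meets $K$ only at $\pm\mathbf n^0$. The function $\theta_{U^0}$ is bounded and harmonic inside $K$. On the two open half-equators between $\pm\mathbf n^0$, its boundary values are constants that differ by $\frac12$. By the Poisson formula, for all but countably many $\mathbf n^0$,

$$E_\lambda(U^0)=\pm\tfrac12\,\beta_\lambda(\text{the half-equator starting at }\mathbf n^0).$$

As a function of $\mathbf n^0$, the last factor is the convolution of $\beta_\lambda$ with the indicator of a half-circle. Among nonzero frequencies, that indicator has nonzero Fourier coefficients exactly at the odd ones. Since $\beta_\lambda$ is real and has mass zero, the claim follows. ∎

*Proof of Theorem 3.6(b).* **Necessity.** Let $\psi^0\in C_c(V^0_-)$, and choose $c>0$ such that $u^0\cdot e\le-c$ on its support. For $j\ge1$, choose a continuous function $\chi_j$ supported in $(2^{-j-1},2^{-j})$ with $0\le\chi_j\le C2^j$ and $\int\chi_j\,\frac12\cos\varphi\,d\varphi=1$. Put

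$$\psi_M(U^\varphi)=\psi^0(U^0)\,\frac1M\sum_{j=1}^M\chi_j(\varphi).$$

Fix $x\in K$ and draw $U$ from $\sigma$. The frame $U'=U_{\theta_U(x)}$ has a uniformly distributed pole $\mathbf n$, and $x=\mathbf n\cos\tau+u'\sin\tau$ with $\tau\in(0,\pi)$. If $U'$ lies in the support of $\psi^0\chi_j$, then

$$0\le x\cdot e\le\sin\varphi-c\cos\varphi\sin\tau.$$

This forces $\sin\tau\le C2^{-j}$, an event of probability $O(4^{-j})$. The $\chi_j$ have disjoint supports, so $\|\psi_M\|_\eta^2\le C/M$ for every $\eta\in\mathcal P(K)$.

If $\mu$ and $\nu$ are joinable in $K$, Proposition C.1 gives $\int\psi_ME_{\mu-\nu}\,d\sigma\to0$ as $M\to\infty$. By Lemma E.1(a), the limit also equals $\int\psi^0E_{\mu-\nu}\,d\sigma^0$. Since $\psi^0$ was arbitrary, Lemma E.1(b) shows that the odd moments agree.

**Sufficiency.** Let $\mu\ne\nu$ have the same odd moments, and let $\upsilon$ be the uniform probability measure on $K$. For $k\ge1$, $z^k$ integrates to zero against both $\omega$ and $\upsilon$. We first find $\eta\in\mathcal P(K)$ with the same odd moments as $\mu$, and with $\eta\ge c(\omega+\upsilon)$ for some $c>0$.

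- Suppose one of the measures, say $\mu$, charges the interior. Positivity of the Poisson kernel gives $\beta_\mu\ge2c\,\omega$ for some $c>0$. Take $\eta=\beta_\mu+c(\upsilon-\omega)$.
- Otherwise $\mu-\nu$ lives on the equator and has no odd Fourier coefficients. It is antipodally invariant, and so is its positive part, whose mass we call $2c$. Take $\eta=\mu-(\mu-\nu)_+ + c(\omega+\upsilon)$.

If $u\cdot e\ge0$, then $H_U\cap K$ contains a quarter-circle from $u$ to a pole, so the function (7) for $\upsilon$ is at least $1$. Thus $\eta$ has a minorant $f$ with $f\ge c$ where $u\cdot e\ge0$, and $f\ge c|\sin\varphi|$ everywhere.

Let $\lambda$ be $\mu-\eta$ or $\nu-\eta$. Since $|E_\lambda|\le1$, the two parts of Lemma E.1 give

$$\int\frac{E_\lambda^2}{f}\,d\sigma\le\frac1c+\frac1c\int_{-\pi/2}^{\pi/2}\int_{V^0_-}\frac{|E_\lambda(U^\varphi)|}{|\sin\varphi|}\,d\sigma^0d\varphi\le C+C\int_0^{\pi/2}\varphi^{-1/2}d\varphi<\infty.$$

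Lemma C.3 joins both measures to $\eta$ within $K$. ∎

## Appendix F. Proofs for Section 4

*Proof of Corollary 4.1.* By the mean value property, every zonal measure in $\mathcal P(K_r)$ integrates a harmonic function $h$ on $\mathbb S_+$ to $h(e)$. Theorem 3.4 gives the first claim.

The upper bound in the second claim follows from (3). For the lower bound, apply Lemma C.2 on $K_{r'}$ with $r<r'<\pi/2$. For small $t$, the mean value property gives

$$\mathsf D(\nu,(R_t)_\#\nu)^2\ge g^2\int_W|\theta_U(R_te)-\theta_U(e)|\,d\sigma.$$

The derivative of $\theta_U(R_te)$ at $t=0$ is nonzero for almost every $U$. Divide by $|t|$ and use Fatou's lemma. ∎

*Proof of Corollary 4.2.* Choose $t_0$ at which the number of atoms is maximal, and let $X$ be the set of atoms of $\nu_{t_0}$. Surround these points by disjoint closed balls, with union $K$. Take the balls so small that $O_K\ne\emptyset$ and $K\cap(X\cup-X)=X$.

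For $t$ near $t_0$, each ball has positive $\nu_t$-mass. By maximality, each contains exactly one atom and $\nu_t\in\mathcal P(K)$. Under either hypothesis, Theorem 3.3 applies near $t_0$. Hence $\lambda=\nu_t-\nu_{t_0}$ satisfies (9).

Choose one representative $y_j$ from each antipodal pair meeting $\operatorname{supp}\lambda$, and put $c_j=\lambda(\{y_j,-y_j\})$. The integrand in (9) is even in $x$. Clearing denominators gives

$$\sum_jc_j\,(y_j\cdot\mathbf n)\prod_{l\ne j}(y_l\cdot u+i\,y_l\cdot v)=0.$$

This holds on a nonempty open set of orthonormal triples. That set is invariant under $\mathbf n\mapsto-\mathbf n$, so it meets every component of the manifold of triples. By analyticity the identity holds everywhere. Taking $\mathbf n=y_j$ and generic $u,v\perp y_j$ gives $c_j=0$.

So $\nu_t$ and $\nu_{t_0}$ give the same mass to every antipodal pair. Hence $\nu_t$ is supported in $K\cap(X\cup-X)=X$. Apply Theorem 3.3 again with $X$ in place of $K$. Almost every cut misses $X$, so $E_\lambda=0$ almost everywhere, and (3) gives $\nu_t=\nu_{t_0}$. The set $\{t:\nu_t=\nu_{t_0}\}$ is therefore both open and closed in $[0,1]$. ∎

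*Proof of Corollary 4.3.* The variable $E_{\hat\nu_n-\nu}(U)$ is centered and has variance at most $1/(4n)$. By (3), $\mathbb E\,\mathsf D(\hat\nu_n,\nu)^2\le1/(4\sqrt n)$.

For the lower bound, apply Lemma C.2 with $K=\operatorname{supp}\nu$. For almost every $U\in W$ the slice is non-Dirac, so $\sqrt n\,E_{\hat\nu_n-\nu}(U)$ has a nondegenerate Gaussian limit. Also $\mathbb P(\hat\nu_n\in\mathcal N)\to1$. Fatou's lemma gives $\liminf\sqrt n\,\mathbb E\,\mathsf D(\hat\nu_n,\nu)^2>0$.

Under the hypothesis of the second claim, (8) gives $\nu$ a constant minorant $c>0$. Distance is at most length, so Lemma C.3 yields $\mathbb E\,\mathsf D(\hat\nu_n,\nu)^2\le1/(cn)$. ∎
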